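# Symmetry & Width of Three-Layer Networks: Symmetric Global Minima Can Require Exponential Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Accounts of neural loss landscapes based on symmetry breaking apply to minima that retain most of the symmetry of the learning problem. We show that a fully symmetric, realizable problem may have no global minimum of this kind. We construct an $S_d$-invariant target on $\mathbb{R}^d$ that a three-layer ReLU network of polynomial width computes exactly, whereas every three-layer network with $S_d$-symmetric weights needs width $2^{\Omega(d)}$ to do so. For Gaussian inputs and widths between $d^{12}$ and $2^{o(d/\log d)}$, the most symmetric global minimum retains $3^{d/2+o(d)}$ of the $d!$ input permutations. No such cost occurs with two layers, and for our target a fourth layer removes it.

Two further results concern approximate fitting. Under a specially constructed exchangeable input distribution, symmetric three-layer networks of subexponential width asymptotically do no better on this target than the zero predictor. For an antisymmetric target, the same holds under Gaussian inputs and at every depth, up to a width threshold that we determine within a factor $O(d)$.

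## 1 Introduction

A symmetry of a learning problem permutes its minima but need not fix any of them. It is therefore notable that minima found by training are often fixed by large groups. This was observed for two-layer ReLU networks by Arjevani & Field (2019). Arjevani (2024) proposed a mechanism: critical points adjacent to a symmetric one generically inherit part of its symmetry.

The paper that motivates ours, cited as [GO], develops symmetry breaking (SB) into a general principle for three-layer networks. At critical points whose isotropy group has small index in $S_d$, it derives the multiplicities of the Hessian and Gauss–Newton eigenvalues. It also interprets large isotropy as an implicit bias and obtains generalization bounds from it.

These conclusions describe good solutions only if some good solutions have large isotropy. In the main example of [GO] this holds by construction, since the labels come from a network with symmetric weights. In general, one knows only that the *problem* is symmetric. Invariant functions with asymmetric minima exist (Scheurle & Walcher, 2015), and limited capacity can force a model to treat equivalent inputs differently (Chlon & Chlon, 2026). Neither fact addresses the case most favorable to the principle: *if an invariant target is realizable, does moderate overparameterization provide a global minimum with large isotropy?*

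The same question arises in the design of equivariant architectures. Networks such as those of Zaheer et al. (2017) and Maron et al. (2019) are fully connected networks restricted to a fixed point space. Whether this restriction loses anything was considered by Elesedy & Zaidi (2021) and Bökman & Kahl (2023). For a linear model over an invariant family of features, one may average the weights (Minsky & Papert, 1969). With one hidden layer, the symmetry of a function can be read from its neurons (Agrawal & Ostrowski, 2022). With two hidden layers, averaging over the group multiplies the width by $d!$.

Existing lower bounds address different comparisons. Zweig & Bruna (2022) separate two symmetric architectures from each other. The recent work [CS] gives nearly linear parameter lower bounds for a class of symmetric circuits on Boolean inputs. Maron et al. (2019) show that universality for the alternating group requires tensors of high order. Lower bounds in symmetric circuit complexity use other actions, such as those on graphs and matrices (Anderson & Dawar, 2017; Dawar & Wilsenach, 2022) or by bit flips (Rossman, 2019). We know of no superpolynomial separation between unconstrained and symmetric networks for a function invariant under all permutations of its input coordinates.

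Our contributions are as follows.

- We answer the question negatively for the three-layer model of [GO], with Gaussian inputs and the squared loss. An explicit $S_d$-invariant target is realizable at polynomial width, but a fully symmetric global minimum requires exponential width.

- For this target and *every* subgroup $H\le S_d$, we determine the width needed for zero loss with symmetry $H$, up to a polynomial factor and a factor $O(\log d)$ in the exponent. The governing quantity measures how far $H$ is from having odd order. This gives the sharp rate $3^{d/2+o(d)}$ (Theorem 1).

- We show that the phenomenon depends on depth. With two layers, symmetry costs at most about twice the width. With four, our target has a symmetric realization of polynomial width (Proposition 1).

- We give two realizable problems on which networks of large isotropy and subexponential width essentially cannot improve on the zero predictor, however large their weights. One has an invariant target, three layers and non-Gaussian inputs (Theorem 2). The other has an antisymmetric target, any depth and Gaussian inputs (Theorem 3).

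Section 2 introduces the setting and the targets. Sections 3 and 4 present the results, and Section 5 states Theorem 1 formally. All proofs are in the appendices.

## 2 SYMMETRIC LEARNING PROBLEMS AND ISOTROPY

Let $\sigma$ be the ReLU. As in [GO], we consider

$$N(\mathbf{x};W)=\mathbf{w}^{(3)}\sigma\big(W^{(2)}\sigma(W^{(1)}\mathbf{x})\big),\qquad \mathcal{L}(W)=\mathbb{E}_{\mathbf{x}\sim\mathcal{D}}\big[(N(\mathbf{x};W)-T(\mathbf{x}))^2\big],\tag{2.1}$$

with $\mathbf{x}\in\mathbb{R}^d$, $d\ge4$, and hidden widths $d_2$ and $d_3$. Our lower bounds also allow biases and a residual connection from the input. Our exact realizations of the targets use neither.

The distribution $\mathcal{D}$ is exchangeable and has finite second moments. It is $\mathcal{N}(0,I_d)$ unless stated otherwise. The target satisfies $T(\pi\mathbf{x})=\chi(\pi)T(\mathbf{x})$ for $\pi\in S_d$, where $\chi$ is the trivial or the sign character. The loss is then invariant under the group $\Gamma$ of maps

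$$W\mapsto\big(Q_2W^{(1)}P_\pi^\top,\ Q_3W^{(2)}Q_2^{-1},\ \chi(\pi)\,\mathbf{w}^{(3)}Q_3^{-1}\big).$$

Here $P_\pi$ is the matrix of $\pi$, and each $Q_i$ is a permutation matrix times a positive diagonal matrix. The definition extends in the evident way to biases, residual connections and other depths.

**Retained symmetry.** Let $\Gamma_W$ be the isotropy group of $W$, and let $G_W\le S_d$ consist of the input permutations $\pi$ occurring in $\Gamma_W$. This disregards symmetries that only exchange redundant neurons. We call $W$ *fully symmetric* if $G_W=S_d$. Every network whose hidden layers carry permutation representations of $S_d$ and whose weights are equivariant is fully symmetric. Width always counts neurons, rather than free parameters.

The lower bounds use only one property of $G_W$. For a function $u$ on $\mathbb{R}^d$, put $\Sigma_u=\{\pi\in S_d: u\circ\pi=u\}$. If $u$ is the preactivation of a neuron in a layer of width $m$, then

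$$[G_W:G_W\cap\Sigma_u]\le m,\qquad\text{and hence}\qquad [S_d:\Sigma_u]\le m\,[S_d:G_W].\tag{2.2}$$

Indeed, $G_W$ permutes the preactivations of the layer up to positive factors. Moreover, $u\circ\pi=\lambda u$ with $\lambda>0$ forces $u\circ\pi=u$, since $\pi$ has finite order.

**The targets.** Let $\mathcal{A}$ be a family of $K$ linear forms. Put $\varepsilon=d^{-5}$ and $s(\mathbf{x})=\sum_ix_i$, and define

$$p(\mathbf{x})=K^2\sum_{\ell\in\mathcal{A}}\sigma\big(2-|\ell(\mathbf{x})|/\varepsilon\big),\qquad \tau(\mathbf{x})=\sigma\big(1-p(\mathbf{x})\big)\prod_{\ell\in\mathcal{A}}\operatorname{sgn}\ell(\mathbf{x}).\tag{2.3}$$

Thus $\tau$ is the sign of $\prod_\ell\ell$, cut off continuously near its zero set. The associated target is its homogenization

$$T(\mathbf{x})=|s(\mathbf{x})|\,\tau\big(\mathbf{x}/s(\mathbf{x})\big),$$

with $T=0$ where $s=0$.

The family $\mathcal{A}_+$ contains, for every $i<j<k<l$, the three forms

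$$x_i+x_j-x_k-x_l,\qquad x_i-x_j+x_k-x_l,\qquad x_i-x_j-x_k+x_l.\tag{2.4}$$

The transpositions $(j\,k)$ and $(k\,l)$ each exchange two of these, and $(i\,j)$ exchanges the last two while negating both. Their product is therefore symmetric in the four variables. It follows that the associated target $T_+$ is $S_d$-invariant.

The family $\mathcal{A}_-=\{x_i-x_j:i<j\}$ gives an antisymmetric target $T_-$. For both families the cutoff is rarely active: under Gaussian inputs, a union bound gives $|T_\pm|=|s|$ with probability $1-O(d^{-1/2})$.

## 3 ISOTROPY OF GLOBAL MINIMA

**Theorem 1** (Informal). *The invariant target $T_+$ is computed exactly by a three-layer network of width $d^{12}$. For Gaussian inputs and $d_2,d_3\ge d^{12}$:*

1. *a fully symmetric global minimum exists only if $d_3\ge2^{\Omega(d)}$;*
2. *if $d_3=2^{o(d/\log d)}$, the largest order of $G_W$ among global minima is $3^{d/2+o(d)}$.*

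The formal statement in Section 5 also shows that, whenever $d_3=2^{o(d)}$, every global minimum has index $[S_d:G_W]=d^{(1-o(1))d}$. The spectral theorem of [GO] assumes an index below $\frac12\binom{d}{\lfloor d/2\rfloor}$. For large $d$, its hypothesis therefore fails at every global minimum of this problem.

Arjevani (2026) reports trained three-layer networks with trivial weight symmetry, for a target that also has a small symmetric realization. For $T_+$, no optimization method could find a small symmetric realization, because none exists.

**Why groups of odd order appear.** A three-layer network computes the sign of $\prod_\ell\ell$ by counting negative factors and taking the parity of the count. This requires an *orientation*, that is, a choice between $\ell$ and $-\ell$ for each factor. The parity of the count is $S_d$-invariant, but the count itself is not.

A group of odd order never sends $\ell$ to $-\ell$, so it preserves some orientation and can be retained at no cost. In contrast, every even involution negates one of the forms (2.4). The proof shows that no alternative representation avoids this obstruction. Along a suitable chain of such involutions, each form that a neuron orients doubles a lower bound on its orbit size, and parity cannot be computed by few neurons that each orient few forms.

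**The role of depth.** Three layers is the smallest depth at which the phenomenon can occur.

**Proposition 1.**

1. *An $S_d$-invariant function computed by a two-layer network of width $m$ is computed by a fully symmetric two-layer network of width $2m+2$.*
2. *The target $T_+$ is computed by a fully symmetric four-layer network of width at most $d^{12}$.*
3. *Let $\mathcal{D}$ have a density, let $T\in L^2(\mathcal{D})$ be $S_d$-invariant, and let $\eta>0$. For every ReLU network there is a fully symmetric one, with biases and two additional hidden layers of width $O(d^2)$, whose loss is larger by at most $\eta$.*

Part 1 follows from the familiar identifiability of shallow networks (cf. Agrawal & Ostrowski, 2022). Part 3 is the standard device of sorting the input. We include them to delimit the lower bounds, which Table 1 summarizes.

| Target | Layers | Sufficient width, unconstrained | Width with full symmetry |
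|---|---|---|---|
| any realizable invariant target | 2 | $m$ | at most $2m+2$ |
| $T_+$ | 3 | $d^{12}$ | between $2^{d/60-2}$ and $d^{d+9}$ |
| $T_+$ | 4 | $d^{12}$ | at most $d^{12}$ |
| $T_-$ | 3 or more | $d^6$ | at least $\frac12\binom{d}{\lfloor d/2\rfloor}$, for $d\ge10$ |

Table 1: Widths for exact representation, with and without symmetric weights.

## 4 LARGE ISOTROPY CAN PRECLUDE LEARNING

Theorem 1 concerns zero loss. We now consider all points of large isotropy, whether critical or not, and compare their loss with $\mathcal{L}(0)=\mathbb{E}[T^2]$. No bound on the weights is assumed.

**Theorem 2.** *For $d$ divisible by four, there is an exchangeable distribution $\mathcal{D}_*$, with compact support and bounded density, for which the following holds with target $T_+$. We have $1-o(1)\le\mathcal{L}(0)\le4$, and every three-layer network with*

$$d_2\le2^{d/2}\qquad\text{and}\qquad d_3\,[S_d:G_W]<2^{d/8}$$

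*satisfies $\mathcal{L}(W)\ge\mathcal{L}(0)-o(1)$. The $o(1)$ terms depend only on $d$.*

Under $\mathcal{D}_*$, the coordinates form clusters of four, with gaps spread over many orders of magnitude. Its density is at most a $d$-dependent multiple of the Gaussian density. For large $d$, the Gaussian loss of the networks in Theorem 2 is therefore bounded below by some $c_d>0$, uniformly in the weights. This constant is extremely small. We do not prove a constant relative gap for an invariant target under Gaussian inputs.

**Antisymmetric targets.** The framework of [GO] also admits symmetries that act on the labels. For the sign character, we obtain the full gap under Gaussian inputs, and additional depth does not help.

**Theorem 3.** *Let $d\ge10$, let the target be $T_-$, and let $\mathcal{D}$ be any exchangeable distribution with finite second moments.*

1. *A three-layer network of width at most $d^6$ has zero loss.*
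2. *A network of any depth and width $m$ with $m\,[S_d:G_W]<\frac12\binom{d}{\lfloor d/2\rfloor}$ satisfies $\mathcal{L}(W)=\mathcal{L}(0)+\mathbb{E}[N^2]$.*
3. *A fully symmetric network with $d+2$ layers and width at most $3d\binom{d}{\lfloor d/2\rfloor}$ has zero loss.*

Part 2 adapts the support method of Anderson & Dawar (2017). It is closely related to the obstructions for alternating groups in Maron et al. (2019) and Dawar & Wilsenach (2022). That argument shows that small symmetric networks cannot see the sign of a permutation. It gives no obstruction for an $S_d$-invariant target, which is why Theorems 1 and 2 need a different method.

**Symmetry breaking as implicit bias.** The generalization bound of [GO] controls the estimation error of networks with large isotropy. Theorems 2 and 3 show that, at subexponential width, the approximation error of this class can be essentially that of the zero predictor, even when the problem is symmetric and realizable at polynomial width. A bias toward large isotropy thus needs an assumption on the target beyond its symmetry.

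## 5 FORMAL STATEMENT OF THEOREM 1

For $H\le S_d$, let $\beta(H)$ be the least number of coordinates whose pointwise stabilizer in $H\cap A_d$ has odd order. This quantity is monotone in $H$. It vanishes on groups of odd order, and $\beta(S_d)=d-3$. By definition, $H$ has a subgroup of odd order and index at most $2d^{\beta(H)}$.

**Theorem 1** (Formal). *Consider (2.1) with target $T_+$, and suppose that $\mathcal{D}$ has full support.*

*(a) For every $H\le S_d$, if $d_2\ge2d^4$ and $d_3\ge d^{\,\beta(H)+12}$, there is a point $W$ with $\mathcal{L}(W)=0$ and $G_W\supseteq H$.*

*(b) For any $d_2$, if $\mathcal{L}(W)=0$, then $d_3\ge2^{\beta(G_W)/60-1}$.*

*(c) If $d_2\ge2d^4$ and $d_3\ge d^{12}$, the global minima have zero loss, and*

$$\frac{3^{d/2}}{3d}\ \le\ \max_{\mathcal{L}(W)=0}|G_W|\ \le\ 2\cdot3^{(d-1)/2}\,d^{\,60\log_2(2d_3)}.$$

Part (a) is proved in Appendix A, and parts (b) and (c) in Appendix B. Parts (a) and (b) are elementary. Part (c) also uses the theorem of Dixon (1967), which rests on Feit & Thompson (1963), that a subgroup of $S_d$ of odd order has at most $3^{(d-1)/2}$ elements.

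## 6 Concluding remarks

With three layers, symmetry and realizability of a learning problem do not guarantee a global minimum of large isotropy at subexponential width. This does not contradict the theorems or experiments of [GO], or the mechanism of Arjevani (2024), which starts from a symmetric critical point. It shows that the existence of a good symmetric point is a separate hypothesis, and one that depends on depth. Our targets are built for this purpose, and we make no claim about what gradient methods find on them.

Two questions remain. The first is whether full symmetry for $T_+$ at three layers costs $2^{\Theta(d)}$ or more. The second is whether, at three layers, some invariant target gives a superpolynomial separation at constant relative error under Gaussian inputs. By Proposition 1, two additional layers would remove such a separation.

## References

[GO] *Geometry & Optimization of Three-Layer Networks: Symmetry Breaking as a Unifying Principle.* Manuscript.

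[CS] *The Cost of Symmetry: Universality and Hardness for Permutation-Invariant Neural Networks.* arXiv:2612.30403, 2026.

D. Agrawal and J. Ostrowski. A classification of $G$-invariant shallow neural networks. *NeurIPS*, 2022.

M. Anderson and A. Dawar. On symmetric circuits and fixed-point logics. *Theory Comput. Syst.*, 60, 2017.

Y. Arjevani. Symmetry & critical points. arXiv:2408.14445, 2024.

Y. Arjevani. Eigenvalues of the Hessian in deep learning: The origin of symmetry and its breaking. arXiv:2610.09919, 2026.

Y. Arjevani and M. Field. On the principle of least symmetry breaking in shallow ReLU models. arXiv:1912.11939, 2019.

G. Bökman and F. Kahl. Investigating how ReLU-networks encode symmetries. *NeurIPS*, 2023.

M. Chlon and L. Chlon. Symmetry breaking is the price of finite capacity. arXiv:2610.36138, 2026.

A. Dawar and G. Wilsenach. Lower bounds for symmetric circuits for the determinant. *ITCS*, 2022.

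J. D. Dixon. The maximum order of the group of a tournament. *Canad. Math. Bull.*, 10, 1967.

J. D. Dixon and B. Mortimer. *Permutation Groups.* Springer, 1996.

B. Elesedy and S. Zaidi. Provably strict generalisation benefit for equivariant models. *ICML*, 2021.

W. Feit and J. G. Thompson. Solvability of groups of odd order. *Pacific J. Math.*, 13, 1963.

M. Furst, J. Saxe, and M. Sipser. Parity, circuits, and the polynomial-time hierarchy. *Math. Systems Theory*, 17, 1984.

L. Hajdu and R. Tijdeman. Algebraic aspects of discrete tomography. *J. Reine Angew. Math.*, 534, 2001.

H. Maron, E. Fetaya, N. Segol, and Y. Lipman. On the universality of invariant networks. *ICML*, 2019.

M. Minsky and S. Papert. *Perceptrons.* MIT Press, 1969.

B. Rossman. Subspace-invariant AC$^0$ formulas. *Log. Methods Comput. Sci.*, 15, 2019.

J. Scheurle and S. Walcher. Minima of invariant functions: The inverse problem. *Acta Appl. Math.*, 137, 2015.

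M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov, and A. Smola. Deep sets. *NeurIPS*, 2017.

A. Zweig and J. Bruna. Exponential separations in symmetric neural networks. *NeurIPS*, 2022.

## A REALIZING THE TARGETS

A continuous network cannot count negative factors exactly near the hyperplanes $\ell=0$. To obtain an exactly symmetric function, one layer must both take a parity and suppress these regions. The next lemma does so. It encodes ridge functions by monomials, as in discrete tomography (Hajdu & Tijdeman, 2001).

**Lemma 1.** *For $K\ge2$ there is a function*

$$\Phi(\nu,p)=\sum_{a=-\binom K2}^{0}\ \sum_{b=0}^{K}c_{ab}\,\sigma(1-p-a-b\nu),$$

*with at most $K^3$ terms, such that:*

1. *$\Phi(\nu,p)=(-1)^\nu\sigma(1-p)$ for $\nu\in\{0,\dots,K\}$ and $p\ge0$;*
2. *$\Phi(\nu,p)=0$ for all real $\nu\ge0$ and $p\ge K^2$.*

*Proof.* Over the field of formal Laurent series in $X$, form the interpolating polynomial

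$$C(Y)=\sum_{\nu=0}^K(-1)^\nu\prod_{\substack{0\le i\le K\\ i\ne\nu}}\frac{Y-X^i}{X^\nu-X^i}=\sum_{a}\sum_{b=0}^Kc_{ab}X^aY^b.$$

The denominator of the $\nu$th term vanishes at $X=0$ to order $\sum_{i\ne\nu}\min(i,\nu)\le\binom K2$. Hence $c_{ab}=0$ for $a<-\binom K2$. Define $\Phi$ using the coefficients with $a\le0$. There are $(K+1)\big(\binom K2+1\big)\le K^3$ of them.

Fix $\nu\in\{0,\dots,K\}$ and $p\ge0$, and group the terms of $\Phi$ by $e=a+b\nu$. Terms with $e\ge1$ vanish. If $e\le0$, every pair $(a,b)$ with $a+b\nu=e$ has $a\le0$. The coefficient of $\sigma(1-p-e)$ is therefore the coefficient of $X^e$ in $C(X^\nu)=(-1)^\nu$. This proves the first assertion.

For the second, each argument of $\sigma$ is at most $1+\binom K2-K^2\le0$. $\square$

**The three-layer network.** We use the identities

$$\rho(t):=\tfrac12\big(|t+1|-|t-1|\big),\qquad \sigma(2-|t|)=\tfrac12\big(|t+2|+|t-2|\big)-|t|.$$

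The ramp $\rho$ takes values in $[-1,1]$ and equals $\operatorname{sgn}t$ for $|t|\ge1$. Put

$$\nu(\mathbf{x})=\tfrac12\sum_{\ell\in\mathcal{A}}\big(1-\rho(\ell(\mathbf{x})/\varepsilon)\big).$$

If all $|\ell(\mathbf{x})|\ge\varepsilon$, then $\nu(\mathbf{x})$ counts the negative forms. Otherwise $p(\mathbf{x})>K^2$ and $\tau(\mathbf{x})=0$. In both cases Lemma 1 gives $\tau=\Phi(\nu,p)$.

Each of $|s|$, $|s|\,\nu(\mathbf{x}/s)$ and $|s|\,p(\mathbf{x}/s)$ is a linear combination of the $10K+2$ neurons

$$\sigma(\pm s),\qquad \sigma(\pm\ell/\varepsilon+js)\quad(\ell\in\mathcal{A},\ j\in\{-2,\dots,2\}).\tag{A.1}$$

By positive homogeneity of $\sigma$, a network of the form (2.1) with hidden widths $10K+2$ and at most $K^3$ computes $T$ wherever $s\ne0$. Since $|T|\le|s|$, equality extends to $s=0$ by continuity. For $\mathcal{A}_+$ we have $K=3\binom d4\le d^4/8$. For $\mathcal{A}_-$ we have $K=\binom d2$, which proves part 1 of Theorem 3.

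**Proof of Theorem 1(a).** An orientation $\mathcal{O}$ of $\mathcal{A}_+$ is a choice of one form from each pair $\pm\ell$. Applying the construction to $\mathcal{O}$ gives the same first layer (A.1), a second-layer matrix $W^{(2)}_{\mathcal{O}}$, and the function $\pm T_+$.

A permutation $\pi$ permutes the neurons (A.1), and the induced permutation of columns carries $W^{(2)}_{\mathcal{O}}$ to $W^{(2)}_{\pi\mathcal{O}}$. The sign in $\pm T_+$ is the same for $\mathcal{O}$ and $\pi\mathcal{O}$, because the product of the forms is symmetric.

Choose $H'\le H$ of odd order and index at most $2d^{\beta(H)}$. No element of odd order negates a nonzero form. The $H'$-orbits on $\pm\mathcal{A}_+$ therefore come in opposite pairs, and choosing one from each pair gives an $H'$-invariant orientation $\mathcal{O}$.

Stack the second layers belonging to the orientations in the $H$-orbit of $\mathcal{O}$, average their outputs, and correct the common sign. The resulting network computes $T_+$. The group $H$ permutes its blocks, so $H\subseteq G_W$. Its widths are $10K+2\le2d^4$ and at most $2d^{\beta(H)}K^3\le d^{\beta(H)+12}$. For larger widths, add zero neurons. $\square$

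## B INDEX TO DEGREE: THE LOWER BOUND

We use the standard normal form for two-layer networks.

**Lemma 2.** *On a Euclidean space, the sum of an affine function and a two-layer ReLU network has a unique expression*

$$u=\phi_0+\sum_Z\alpha_Z\operatorname{dist}(\cdot,Z),$$

*where $\phi_0$ is affine, $Z$ ranges over affine hyperplanes, and finitely many $\alpha_Z$ are nonzero. If an isometry $g$ fixes $u$, then it fixes $\phi_0$, and $\alpha_{gZ}=\alpha_Z$.*

*Proof.* Existence follows from $\sigma(t)=(t+|t|)/2$. At a generic point of $Z$, the normal derivative of $u$ jumps by $2\alpha_Z$. This gives uniqueness, and uniqueness gives the last assertion. $\square$

Suppose now that $\mathcal{L}(W)=0$, and put $m=d_3$. By continuity and full support, $N=T_+$ everywhere. We will find a Boolean cube on which $T_+$ is a parity, and a large subcube on which every second-layer neuron has low degree. Degree always means degree as a multilinear polynomial.

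### A CHAIN OF REFLECTIONS

Set $H_0=G_W\cap A_d$, and proceed as follows while $H_{t-1}$ has even order. Choose an involution in $H_{t-1}$. Being an even permutation, it has two distinct 2-cycles $(i\,k)$ and $(j\,l)$. Put

$$\omega_t=(i,j,k,l),\qquad \omega_t'=(k,l,i,j),\qquad \mathbf{v}_t=\mathbf{e}_i+\mathbf{e}_j-\mathbf{e}_k-\mathbf{e}_l.$$

Let $H_t$ be the pointwise stabilizer of these four coordinates in $H_{t-1}$.

The process ends with a group $H_n$ of odd order, so

$$\beta(G_W)\le4n.\tag{B.1}$$

The vectors $\mathbf{v}_1,\dots,\mathbf{v}_n$ have disjoint supports. The tuples $\omega_t$ and $\omega'_t$ lie in one $H_{t-1}$-orbit.

Let $u$ be a second-layer preactivation, and put $U_t=H_t\cap\Sigma_u$. Say that $u$ *orients* $t$ if no element of $U_{t-1}$ sends $\mathbf{v}_t$ to $-\mathbf{v}_t$. Let $B_u\subseteq[n]$ be the set of indices oriented by $u$.

**Lemma 3.** $|B_u|\le\log_2m$.

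*Proof.* The $H_{t-1}$-orbit of $\omega_t$ has size $[H_{t-1}:H_t]$. It contains the $U_{t-1}$-orbits of $\omega_t$ and $\omega_t'$, each of size $[U_{t-1}:U_t]$. If $t\in B_u$, these two orbits are disjoint, since an element sending $\omega_t$ to $\omega_t'$ negates $\mathbf{v}_t$.

Multiplying over $t$ gives $[H_0:H_n]\ge2^{|B_u|}[U_0:U_n]$. Equivalently, $[H_0:U_0]\ge2^{|B_u|}[H_n:U_n]$. By (2.2), the left side is at most $m$. $\square$

### A CUBE WITH SEPARATED SCALES

Restrict all functions to the hyperplane $s=1$, where $T_+=\tau$. Identify this hyperplane with $V=\mathbf{1}^\perp$ by writing $\mathbf{x}=\mathbf{1}/d+\boldsymbol{\xi}$. The identification respects the $S_d$-action and the forms in $\mathcal{A}_+$. Expand every second-layer preactivation on $V$ as in Lemma 2.

Put $F_t=\operatorname{span}(\mathbf{v}_1,\dots,\mathbf{v}_t)$ for $t\le n$, and $F_{n+1}=V$. Consider the finitely many normals of the hyperplanes in these expansions and of the forms in $\mathcal{A}_+$. Choose $\mathbf{v}_{n+1}\in V\cap F_n^\perp$ having nonzero inner product with every such normal outside $F_n$. For $\mathbf{z}\in\{\pm1\}^n$, set $z_{n+1}=1$ and

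$$\boldsymbol{\xi}(\mathbf{z})=\sum_{t=1}^{n+1}R^tz_t\mathbf{v}_t.$$

Each of the finitely many sign assertions below holds for all sufficiently large $R$. We fix one $R$ for which they all hold.

*The target on the cube.* The normal of a form in $\mathcal{A}_+$ has exactly four nonzero entries. It therefore lies in $F_n$ only if it is $\pm\mathbf{v}_t$ for some $t\le n$, and each $t$ arises from exactly one form. That form takes the value $\pm4R^tz_t$. Every other form has magnitude of order $R^{n+1}$ and a sign independent of $\mathbf{z}$. Thus $p=0$ on the cube, and

$$T_+=\pm z_1\cdots z_n.\tag{B.2}$$

*A preactivation on the cube.* The *level* of a hyperplane $Z$ is the least $t$ for which its normal lies in $F_t$. If $Z$ has level $t$, write $\operatorname{dist}(\cdot,Z)=|\phi_Z|$, where $\phi_Z$ is affine and $\langle\nabla\phi_Z,\mathbf{v}_t\rangle>0$. The sign of $\phi_Z(\boldsymbol{\xi}(\mathbf{z}))$ is then $z_t$. Consequently, on the cube,

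$$u=\phi_0+\sum_{t=1}^{n+1}z_t\phi_t,\qquad\text{where}\quad \phi_t=\sum_{Z\text{ of level }t}\alpha_Z\phi_Z.\tag{B.3}$$

The affine functions $\phi_t$ do not depend on $R$.

Let $t\in[n]\setminus B_u$, and choose $g\in U_{t-1}$ with $g\mathbf{v}_t=-\mathbf{v}_t$. Since $g$ fixes $F_{t-1}$ pointwise, it permutes the hyperplanes of level $t$, and $\phi_Z\circ g^{-1}=-\phi_{gZ}$ for each of them. Lemma 2 gives $\phi_t\circ g^{-1}=-\phi_t$.

The gradient of $\phi_t$ lies in $F_t$, on which $g$ acts as the reflection along $\mathbf{v}_t$. Hence $\phi_t=\gamma_t\langle\mathbf{v}_t,\cdot\rangle$ for a constant $\gamma_t$. The term $z_t\phi_t$ in (B.3) thus equals $4\gamma_tR^t$, which is independent of $\mathbf{z}$.

Now fix the values $(z_t)_{t\in B_u}$. The remaining terms of (B.3) sum to a single affine function of $\boldsymbol{\xi}$. We conclude that

$$u(\boldsymbol{\xi}(\mathbf{z}))=\sum_{t=0}^{n+1}R^tq_t,\tag{B.4}$$

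where $q_t$ is a function of $z_t$ alone for $t\in[n]\setminus B_u$, and is constant otherwise. None of the $q_t$ depends on $R$. In particular, $u$ has degree at most one in the remaining variables, and its sign is that of the nonzero $q_t$ of highest index.

### RESTRICTING THE CUBE

We finish with a random restriction, in the manner of Furst et al. (1984).

To each expression (B.4), associate a list as follows. Read the $q_t$ in decreasing order of $t$, omit those that vanish identically, and stop at the first that never vanishes, if there is one. Each earlier entry vanishes for exactly one value of its variable. Call these entries *partial*. The list determines the sign of $u$. There is one list for each neuron and each assignment on $B_u$, so by Lemma 3 there are at most $m^2$ lists.

Independently for each $t\in[n]$, set $z_t=1$, set $z_t=-1$, or leave $z_t$ free, each with probability $1/3$. Put $r=\lceil4\log_2m\rceil+2$. Call a list *long* if it has at least $r$ partial entries and none of the first $r$ is made nonzero by the restriction. The probability that some list is long is at most

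$$m^2(2/3)^r\le4/9.$$

A median of the binomial distribution with parameters $n$ and $1/3$ is at least $\lfloor n/3\rfloor$. Hence some restriction leaves at least $\lfloor n/3\rfloor$ variables free and has no long list.

Fix such a restriction. For each neuron and each assignment on $B_u$, the indicator $\mathbf{1}[u>0]$ now depends on at most $r$ variables. Thus $\sigma(u)=u\,\mathbf{1}[u>0]$ has degree at most $r+1$ for that assignment. Multiplying by the indicator of the assignment and summing gives

$$\deg\sigma(u)\le|B_u|+r+1\le5\log_2m+4.$$

The output $N$ is an affine combination of these functions. By (B.2), its degree on the restricted cube is at least $\lfloor n/3\rfloor$. Therefore $n\le15\log_2m+14$, and (B.1) yields

$$\beta(G_W)\le60\log_2(2m).$$

This proves Theorem 1(b). $\square$

**Proof of Theorem 1(c).** Part (a), applied to the trivial group, shows that the minimum loss is zero. The group $G_W$ has a subgroup of odd order and index at most $2d^{\beta(G_W)}$. Part (b) and Dixon's bound give the upper estimate.

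For the lower estimate, apply (a) to a Sylow 3-subgroup of $S_d$. By Legendre's formula, its order is $3^{(d-e)/2}$, where $e\le2(\log_3d+1)$ is the sum of the ternary digits of $d$. This is at least $3^{d/2}/(3d)$. $\square$

## C LOWER BOUNDS ON THE LOSS

### PROOF OF THEOREM 2

We may assume $d=4n\ge8$. Split the coordinates into $n$ blocks of four. Let $\mathbf{1}_t$ be the indicator vector of block $t$. Let $\mathbf{v}_{t1},\mathbf{v}_{t2},\mathbf{v}_{t3}$ be the normals of its three forms (2.4).

**The distribution.** Put $\Lambda=2^d$ and $\mu_t=20e^\Lambda(3^t-c)$, with $c$ chosen so that $\sum_t\mu_t=0$. Let $\mathcal{D}_*$ be the law of

$$\mathbf{x}=\pi\Big(\sum_t(\mu_t+\eta_t)\mathbf{1}_t+\sum_{t,j}z_{tj}R_{tj}\mathbf{v}_{tj}\Big).$$

Here $\pi\in S_d$, $\eta_t\in[1/d,2/d]$, $z_{tj}\in\{\pm1\}$ and $\ln R_{tj}\in[0,\Lambda]$ are independent and uniform. This law is exchangeable and has compact support and bounded density. Moreover, $s(\mathbf{x})=4\sum_t\eta_t\in[1,2]$.

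Given $\pi$ and $\boldsymbol{\eta}$, each first-layer preactivation has the form $\alpha_0+\sum_{t,j}\alpha_{tj}R_{tj}z_{tj}$. Let $\mathcal{E}$ be the event that:

- any two of the scales $R_{tj}$ differ by a factor greater than $d$; and
- in each first-layer preactivation, any two nonzero terms differ in magnitude by a factor greater than $d$.

This event does not involve $\mathbf{z}$. Each comparison fails with probability at most $2\ln d/\Lambda$, so

$$\mathbb{P}(\mathcal{E}^c)\le(d_2+1)\,d^2\,2^{-d}\ln d=o(1).$$

Fix all variables except $\mathbf{z}$, and assume that $\mathcal{E}$ holds.

**The target is a parity.** Since $T_+$ is invariant, we may ignore $\pi$ in this paragraph. Consider a form $x_i+x_j-x_k-x_l$. There are three cases.

1. The blocks of $i,j$ and the blocks of $k,l$ differ as multisets. By uniqueness of ternary expansions, the $\mu_t$ contribute at least $20e^\Lambda$ in magnitude. All other terms contribute at most $12e^\Lambda+1$. The sign is therefore independent of $\mathbf{z}$.
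2. The multisets agree and involve two blocks. Up to sign, such forms come in pairs $\delta+\delta'$, $\delta-\delta'$, where $\delta$ and $\delta'$ are coordinate differences within the two blocks. Each difference has the form $2(\pm R\pm R')$. The largest of the four scales dominates, so $\big||\delta|-|\delta'|\big|\ge2(1-3/d)\ge1$. The sign of the product $\delta^2-\delta'^2$ is independent of $\mathbf{z}$.
3. All four indices lie in one block. The form is then $\pm4R_{tj}z_{tj}$, and each pair $(t,j)$ occurs once.

All forms have magnitude at least one, so the cutoff is inactive. Hence $T_+=\pm s\prod_{t,j}z_{tj}$.

**Each neuron misses a block.** On $\mathcal{E}$, the sign of each nonzero first-layer preactivation is that of a single term. First-layer outputs therefore have degree at most two in $\mathbf{z}$. The same holds for every second-layer preactivation $u$.

Let $E\le S_d$ be the product of the Klein four-groups of the permuted blocks. It acts on the cube by flipping an even number of signs in each block. Each monomial in $\mathbf{z}$ transforms by a character of $E$. For a monomial of degree at most two, this character is nontrivial on precisely the blocks in which the monomial has a variable.

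The characters of the monomials occurring in $u$ are trivial on $E\cap\Sigma_u$. By (2.2),

$$[E:E\cap\Sigma_u]\le[S_d:\Sigma_u]<2^{n/2}.$$

These characters thus span an $\mathbb{F}_2$-space of dimension less than $n/2$. Choose a basis from among them. Each basis element involves at most two blocks, so some block is involved in none. No monomial of $u$ has a variable in that block.

Consequently every $\sigma(u)$, and hence $N$, is orthogonal to $\prod_{t,j}z_{tj}$. On $\mathcal{E}$ we obtain $\mathbb{E}_{\mathbf{z}}(N-T_+)^2\ge s^2$. Since $|T_+|\le s\le2$,

$$\mathcal{L}(W)\ge\mathbb{E}[s^2\mathbf{1}_{\mathcal{E}}]\ge\mathcal{L}(0)-4\,\mathbb{P}(\mathcal{E}^c).$$

Finally, $\mathbb{P}(\mathcal{E})\le\mathcal{L}(0)\le4$. $\square$

### PROOF OF THEOREM 3

Part 1 was proved in Appendix A.

**Part 2.** We use the following case of Dixon & Mortimer (1996, Theorem 5.2A). If $d\ge10$, every subgroup of $A_d$ of index less than $\frac12\binom{d}{\lfloor d/2\rfloor}$ contains $\operatorname{Alt}([d]\setminus\Delta)$ for some set $\Delta$ with $|\Delta|<\lfloor d/2\rfloor$. By (2.2), this applies to $A_d\cap\Sigma_u$ for every preactivation $u$. Write $\Delta_u$ for the resulting set.

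We show by induction on the layer that $u$, and hence $\sigma(u)$, is fixed by all of $\operatorname{Sym}([d]\setminus\Delta_u)$. The corresponding statement holds for an input $x_i$ with $\Delta=\{i\}$, and for constants with $\Delta=\emptyset$.

The function $u$ is a linear combination of earlier functions $f$ for which the statement is known. For each such $f$, at least two coordinates lie outside $\Delta_u\cup\Delta_f$, and their transposition fixes $f$. Antisymmetrization over $\operatorname{Sym}([d]\setminus\Delta_u)$ therefore annihilates each $f$, and so annihilates $u$. The even permutations in this group fix $u$, so the antisymmetrization of $u$ is a nonzero multiple of $u-u\circ g$, for any transposition $g$ in the group. Thus $u\circ g=u$, completing the induction.

In particular, every neuron is fixed by some transposition. That transposition preserves $\mathcal{D}$ and negates $T_-$, so the neuron is orthogonal to $T_-$. Hence $\mathbb{E}[NT_-]=0$, which proves part 2.

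**Part 3.** We construct a network for $\tau$ and homogenize as in Appendix A. The second hidden layer computes

$$\theta=\sigma(1-p),\qquad y_{ij}=\tfrac12\big(1+\rho((x_i-x_j)/\varepsilon)\big)\quad(i\ne j).$$

These values lie in $[0,1]$, and $y_{ij}=\mathbf{1}[x_i>x_j]$ whenever $\theta>0$.

For $S\subseteq[d]$ with $|S|\ge2$, let $o$ be one of the two classes of orderings of $S$ modulo even permutations. Define $f_{S,o}$ to be $\theta$ if the ordering of $S$ by increasing $x_i$ belongs to $o$, and zero otherwise. Then $f_{\{i,j\},(i,j)}=\sigma(\theta-y_{ij})$. For $|S|\ge3$,

$$f_{S,o}=\sum_{i\in S}\sigma\Big(f_{S\setminus\{i\},\,o_i}-\sum_{j\in S\setminus\{i\}}y_{ji}\Big),$$

where $o_i$ is the class that gives $o$ when $i$ is appended. Indeed, if $\theta>0$, only the index of the largest coordinate can contribute. If $\theta=0$, all terms vanish.

Use one hidden layer for each cardinality $|S|=2,\dots,d$, and carry the $y_{ij}$ forward. This gives $d+1$ hidden layers in total, of width at most $2d\binom{d}{\lfloor d/2\rfloor}+d^2\le3d\binom{d}{\lfloor d/2\rfloor}$. Up to sign, $\tau$ is the difference of the two functions $f_{[d],o}$. Every permutation relabels the neurons, preserves the hidden weights, and multiplies the output weights by its sign. Hence $G_W=S_d$. $\square$

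## D PROOF OF PROPOSITION 1

**Part 1.** Apply Lemma 2 on $\mathbb{R}^d$. At most $m$ hyperplanes occur, and $S_d$ permutes them while preserving their coefficients. Represent each distance function as $\sigma(\phi_Z)+\sigma(-\phi_Z)$, and the invariant affine part as $\sigma(\phi_0)-\sigma(-\phi_0)$. The resulting network is fully symmetric.

**Part 2.** For a four-element set $J$ and distinct $i,j\in J$, put $\ell^J_{ij}=2(x_i+x_j)-\sum_{k\in J}x_k$. Define

$$\nu'=\sum_J\sum_{i\in J}\sigma\Big(-2-\sum_{j\in J\setminus\{i\}}\rho(\ell^J_{ij}/\varepsilon)\Big)\ge0.$$

Suppose that all forms have magnitude at least $\varepsilon$. The term indexed by $(J,i)$ is one if its three forms are negative, and zero otherwise. Let $(a,b,c)$ be the forms (2.4) of $J$. The four choices of $i$ give the triples

$$(a,b,c),\qquad(a,-b,-c),\qquad(-a,b,-c),\qquad(-a,-b,c).$$

Exactly one triple is entirely negative if $abc<0$, and none is if $abc>0$. Thus $\nu'$ counts the sets $J$ with $abc<0$.

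If instead some form has magnitude less than $\varepsilon$, then $p>K^2$. In both cases Lemma 1 gives $\tau=\Phi(\nu',p)$.

Homogenize as in Appendix A. The first hidden layer is (A.1). The second computes the terms of $\nu'$ and carries $p$ and the constant $1$, each in homogenized form. The third computes $\Phi$. The group $S_d$ permutes the first two hidden layers, fixes each neuron of the third, and preserves all weights. All widths are at most $d^{12}$.

**Part 3.** For $M>0$, put $r_i=\frac12\sum_{j\ne i}\big(1+\rho(M(x_i-x_j))\big)$, and for $0\le k\le d$ define

$$h_k=\sum_i\Big[\sigma\big(x_i+M(r_i-k+\tfrac12)\big)-\sigma\big(M(r_i-k+\tfrac12)\big)\Big].$$

These invariant functions are computed by two fully symmetric hidden layers of width $O(d^2)$, and $|h_k|\le\|\mathbf{x}\|_1$. If the coordinates of $\mathbf{x}$ are distinct, then for large $M$ the value $h_k$ is the sum of the $d-k$ largest. Hence $(h_{k-1}-h_k)_{k=1}^d$ converges almost surely to the sorted vector $\mathbf{x}^\uparrow$.

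For uniform $\pi$, the vector $\pi\mathbf{x}^\uparrow$ has law $\mathcal{D}$, and $T(\pi\mathbf{x}^\uparrow)=T(\mathbf{x})$. So for some fixed $\pi$, the function $N(\pi\mathbf{x}^\uparrow)$ has loss at most that of $N$. Feed the approximately sorted vector, permuted by this $\pi$, into $N$. The resulting network is fully symmetric. Since $N$ is Lipschitz, dominated convergence shows that its loss is at most that of $N$ plus $\eta$ for large $M$. $\square$
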